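# How Many Shots Does MAML Need to Beat Bayesian MAML?

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional meta linear regression, Bayesian MAML (BaMAML) is known to have a smaller statistical error constant than MAML. That comparison splits each task into training and validation data once, whereas episodic training redraws the split whenever it revisits a task. We determine what redrawing does in the linear centroid model. First, it can reverse the ranking. Under the true prior, implicit MAML beats BaMAML whenever a fraction $\sqrt2-1$ or more of the data is used for adaptation. Second, we find the best constant among rotation-invariant methods that score validation points one at a time with a convex quadratic loss, and show that multi-step MAML approaches it. This constant equals the Cramér–Rao bound exactly when the number of shots reaches a threshold. For noiseless tasks with $N$ points in dimension $d$, the threshold is $\min\{d,N^2/d\}$. Third, there is a unique split ratio below which tuned BaMAML beats all these methods and above which it loses to MAML.

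## 1 INTRODUCTION

Model-agnostic meta learning (MAML) learns an initialization from which gradient descent adapts to a new task (Finn et al., 2017). Implicit MAML (iMAML) adapts by regularized minimization (Rajeswaran et al., 2019). BaMAML adapts by computing a posterior (Grant et al., 2018; Yoon et al., 2018).

Chen and Chen (2022) compare these methods when each task has $N$ points in dimension $d$ and $d/N\to\eta$. After tuning, the dominating constant in the statistical error is $1+\eta$ for one-step MAML and iMAML, and at most $\max\{1,\eta\}$ for BaMAML.

Their analysis uses one split per task, and the BaMAML bound is approached by sending the fraction of adaptation data to zero. In practice a fixed share of the data is used for adaptation, and the split changes between episodes. Redrawing requires no new data and leaves the expected loss unchanged, but it changes the variance. This raises the question:

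> *When splits are redrawn, for how many shots is BaMAML still better than MAML?*

We show that the advantage survives only below a critical number of shots. It comes from scoring the validation labels jointly. The same posterior, scored one label at a time, obeys the same lower bound as MAML.

### 1.1 Related Works

**Theory of meta learning.** The linear centroid model is due to Denevi et al. (2018). The closest results are those of Bai et al. (2021) and Chen and Chen (2022). Bai et al. prove the constant $1+\eta$ for iMAML with one split and improve on it by not splitting. They also observe in simulations that cross-validation reduces the error, without deriving its constant. Konobeev et al. (2021) establish the optimality of likelihood-based estimation for Gaussian tasks, which provides our benchmark.

**Joint and pointwise scoring.** The BaMAML loss averaged over splits is, up to sign and scale, the cumulative cross-validation score of Fong and Holmes (2020). Cooper et al. (2025) report experiments in which joint scoring outperforms pointwise scoring for model selection. Composite likelihoods are known to behave counterintuitively (Xu et al., 2016). We give an exact comparison of the two scores for estimating the initialization.

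**Subsampling and free probability.** Averaging ridge fits over subsamples changes the effective penalty (Patil and Du, 2023), and our formulas for iMAML and BaMAML are in that spirit. Pintelas (2027) expands the variance of cross-validation by interaction order and obtains a related series for ridge regression. We use the martingale polynomials of the free Poisson process (Biane, 1998; Anshelevich, 2003). Pedregosa and Scieur (2020) use Marchenko–Pastur orthogonal polynomials to design gradient methods. To our knowledge, the reversal, the optimal pointwise constant and the shot threshold are new.

### 1.2 Our Contributions

**C1)** We compute the limiting errors of MAML, iMAML and BaMAML under redrawn splits. Under the true prior, BaMAML is at least as good as iMAML with one split. With many splits it is strictly worse at every split ratio of at least $\sqrt2-1$, and this number is sharp.

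**C2)** We prove a lower bound for all pointwise methods and match it with multi-step MAML. This gives a sharp shot threshold for efficiency and a unique crossover with tuned BaMAML.

**C3)** We show that redrawing lowers the optimal constant of one-step MAML from $1+\eta$ to exactly $1+\eta^3/(1+\eta+\eta^2)$.

## 2 PROBLEM DEFINITION AND SOLUTIONS

### 2.1 Problem Setup

Each of $T$ independent tasks supplies data $X\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$. A split is a set $S\subset[N]$ of $N_1$ training points, called shots. The other $N_2=N-N_1$ points are used for validation. For every task we draw $B$ independent uniform splits, and $\hat\theta_0$ minimizes the loss averaged over tasks and splits.

Let $K=XX^\top/N$, $Q=X^\top X/N$ and $Q_S=X_S^\top X_S/|S|$. Let $P$ be the coordinate projection onto $S$. Up to a positive deterministic factor and terms free of $\theta_0$, every loss below has the form
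$$\ell_S(\theta_0)=\tfrac1N(y-X\theta_0)^\top M_S\,(y-X\theta_0),\tag{1}$$
where $M_S\succeq0$ depends only on $K$ and $S$. Its weight matrix is $W_S=X^\top M_SX/N$.

**Methods.**

- *$k$-step MAML* starts at $\theta_0$ and applies $\theta\leftarrow\theta+\alpha_lX_S^\top(y_S-X_S\theta)/N_1$ with step sizes $\alpha_1,\dots,\alpha_k>0$. Its loss is the squared validation error.
- *iMAML* minimizes $\|y_S-X_S\theta\|^2+N\lambda\|\theta-\theta_0\|^2$, where $\lambda>0$, and uses the same loss.
- *BaMAML* uses a Gaussian prior centered at $\theta_0$, with noise-to-prior variance ratio $N\lambda$. Its loss is the negative log of the joint predictive density of the validation labels, so
$$M_S=(K+\lambda)^{-1}-P(PKP+\lambda)^{-1}P.\tag{2}$$

In the notation of Chen and Chen (2022), $\gamma=\lambda N/N_1$.

**Definition 1 (Pointwise method).** A method is *pointwise* if $M_S=N_2^{-1}\sum_{i\notin S}M_{S,i}$, where, with $A=S\cup\{i\}$:

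- $M_{S,i}$ is positive semidefinite and vanishes outside $A\times A$;
- $M_{S,i}$ is obtained from $X_AX_A^\top$, with $i$ listed last, by one measurable rule, which may depend on $N$.

This covers the squared validation error of every rotation-equivariant learner whose update is linear in $y_S-X_S\theta_0$, including MAML and iMAML. It also covers BaMAML scored by the sum of its one-point log predictive densities.

### 2.2 Meta Linear Regression

**Assumption 1 (Linear centroid model).** The entries of $X$ are i.i.d. standard Gaussian, and $y=X(\theta^*+\xi)+\varepsilon$. The entries of $\xi$ are i.i.d., centered and $O(R/\sqrt d)$-sub-gaussian, with variance $R^2/d>0$. The noise is $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, and $X,\xi,\varepsilon$ are independent. Limits are taken with $d/N\to\eta\in(0,\infty)$ and $N_1/N\to s\in(0,1)$.

This assumption holds throughout. Let $\bar M$ be the average of $M_S$ over the $B$ splits of a task, and define
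$$W=\frac{X^\top\bar MX}N,\quad \psi=\frac{X^\top\bar M(y-X\theta^*)}N,\quad w=\frac{\mathbb E\operatorname{tr}W}d,\quad V_{N,B}=\frac{\mathbb E\|\psi\|^2}{w^2}.$$
We always require $0<w<\infty$. For $B=1$ and $\sigma=0$, $V_{N,B}/R^2$ is the constant $\tilde C_0$ of Chen and Chen.

**Proposition 1 (Meta-test risk).** *Fix $B$ and one of the three methods, with its hyperparameters. Then $V_B=\lim V_{N,B}$ exists and has the form*
$$V_B=V_\infty+(V_1-V_\infty)/B.$$
*If $T/\log d\to\infty$, then $T\|\hat\theta_0-\theta^*\|^2\to V_B$ in probability. Every test loss of the form (1) has expectation*
$$\mathcal R(\theta_0)=\mathcal R(\theta^*)+w_{\rm test}\|\theta_0-\theta^*\|^2,$$
*where $w_{\rm test}$ is the value of $w$ for that loss.*

Thus $V_B$ ranks the learned initializations by meta-test risk under any common test-time adaptation of this form.

Let $\beta(s,\lambda)$ be the smaller root of
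$$(\sqrt\eta-\beta)(s-\sqrt\eta\,\beta)=\lambda\beta,\tag{3}$$
and put
$$\lambda_\star=\frac{\eta\sigma^2}{R^2},\qquad \rho=\beta(1,\lambda_\star)\in(0,1],\qquad V_\star=\frac{R^2\sqrt\eta}{\rho}.$$
The choice $\lambda=\lambda_\star$ matches the true variances, and we call it the true prior.

For Gaussian $\xi$, one task has Fisher information $(d/R^2)\,\mathbb E[Q(Q+d\sigma^2/(NR^2))^{+}]$. The trace of its inverse tends to $V_\star$, so $V_\star$ is the Cramér–Rao bound. Without noise, $\rho^2=\min\{\eta,1/\eta\}$ and $V_\star=R^2\max\{1,\eta\}$.

**Proposition 2 (Closed-form constants).** *Each method has a series $u(z)=\sum_ju_jz^j$ with $u_0=1$, listed in Table 1, such that*
$$V_\infty=V_\star\,\Phi(u),\qquad \Phi(u)=1+\sum_{j\ge1}(u_j+\rho u_{j-1})^2.\tag{4}$$

**Table 1.** Weight matrices, up to scale, and their series. Here $a=\beta(1,\lambda)$ and $b=\beta(s,\lambda)$.

| Method | $W_S$ | $u(z)$ |
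|---|---|---|
| $k$-step MAML | $p(Q_S)Q_{S^c}p(Q_S)$, with $p(t)=\prod_l(1-\alpha_lt)$ | polynomial of degree $2k$ (Lemma 3) |
| iMAML | the same, with $p(t)=\gamma/(t+\gamma)$ | $(1+bz)^{-2}$ |
| BaMAML | $Q(Q+\lambda)^{-1}-Q_S(Q_S+\gamma)^{-1}$ | $(1+az)^{-1}(1+bz)^{-1}$ |

## 3 META-TEST RISK ANALYSIS

We first compare iMAML and BaMAML under the true prior, then optimize over all pointwise methods, and finally limit the number of inner steps. Proofs are in the supplementary material.

### 3.1 Statistical Error under the True Prior

With the same $\lambda$, iMAML and BaMAML make the same point predictions at test time, because the posterior mean equals the posterior mode. Their prediction risks therefore differ only through $\hat\theta_0$.

**Theorem 1 (Reversal).** *Let $\sigma>0$, and let both methods use $\lambda=\lambda_\star$.*

*(a) With one split, $V_1^{\rm ba}\le V_1^{\rm im}$ for every $s$.*

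*(b) There is $s_1\in(0,\sqrt2-1)$ such that $V_\infty^{\rm ba}<V_\infty^{\rm im}$ for $s<s_1$ and $V_\infty^{\rm ba}>V_\infty^{\rm im}$ for $s>s_1$. The supremum of $s_1$ over $\eta$ and $\sigma$ is $\sqrt2-1$.*

By Proposition 1, the reversal already occurs at a finite $B$ that does not grow with $d$.

Intuitively, BaMAML scores a given label in a fraction $1-s$ of the splits, but it uses the correlation between two given labels in a fraction $1-s^2$. Averaging over splits therefore overweights correlations. In (4), the ideal value of $-u_1$ is $\rho$. BaMAML has $\rho+b$, and iMAML has $2b$.

### 3.2 Sharp Statistical Error Analysis

Let $U_j$ be the Chebyshev polynomials defined by $U_j(2\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$. Define
$$\Delta(s)=\min_\nu\ \sum_{j\ge1}s^j\Big(\int\big(U_j+\tfrac{\rho}{\sqrt s}\,U_{j-1}\big)\,d\nu\Big)^2,\tag{5}$$
where $\nu$ ranges over probability measures on $[-2,2]$. Since $|U_j|\le j+1$ there, the objective is weakly continuous and the minimum is attained.

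**Theorem 2 (Optimal pointwise constant).** *For every pointwise method and every number of splits $B=e^{o(N)}$,*
$$\liminf V_{N,B}\ge V_\star(1+\Delta(s)).$$
*Conversely, the infimum of $V_B$ over $B$, $k$ and the positive step sizes of $k$-step MAML equals $V_\star(1+\Delta(s))$.*

**Theorem 3 (Shot threshold).** *Let $s_\star=\rho^2$. Then $\Delta(s)=0$ if and only if $s\ge s_\star$. If $s_\star<1$, then*
$$\lim_{s\uparrow s_\star}(s_\star-s)\log\Delta(s)=4s_\star\log s_\star.$$

MAML can thus approach the Cramér–Rao bound precisely when it has, to leading order, at least $\rho^2N$ shots. Without noise this number is $\min\{d,N^2/d\}$. The excess error vanishes to infinite order at the threshold.

The threshold has a spectral explanation. The measure $\nu$ describes how a loss weights the nonzero spectrum of the $N_1+1$ points that it sees. Efficiency forces $\nu$ to be a standardized Marchenko–Pastur law of ratio $s_\star/s$. When this ratio exceeds one, the law has an atom outside the available spectrum.

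**Theorem 4 (Tuned BaMAML against MAML).** *For every $s\in(0,1)$, $\inf_{\lambda>0}V_\infty^{\rm ba}>V_\star$. Moreover, there is a unique $s_\times\in(0,s_\star)$ such that*
$$\inf_{\lambda>0}V_\infty^{\rm ba}\ \begin{cases}<V_\star(1+\Delta(s)),&s<s_\times,\\ >V_\star(1+\Delta(s)),&s>s_\times.\end{cases}$$

Below $s_\times$, BaMAML beats every pointwise method. Above $s_\times$, MAML with finitely many steps and splits beats BaMAML with every $\lambda$. If $s$ is tuned as well, both infima equal $V_\star$.

### 3.3 Few Inner Steps

**Theorem 5 (Statistical error of $k$-step MAML).** *For every $s$ and all step sizes,*
$$V_\infty\ge V_\star\Big(1+\Big(\sum_{j=1}^{2k+1}\rho^{-2j}\Big)^{-1}\Big).$$
*For $k=1$, equality holds at $\alpha_1=2/(3+\eta+\lambda_\star)$ and $s=4/(3(\rho+1/\rho)^2-4)$. In particular, without noise the optimal one-step constant is*
$$R^2\Big(1+\frac{\eta^3}{1+\eta+\eta^2}\Big).$$

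## 4 EXAMPLES

Table 2 evaluates our formulas at $\eta=R=1$ and $\sigma=0$, where $V_\star=1$. These are exact limits, not simulations.

For MAML and iMAML, the one-split formulas of Bai et al. (2021) and Chen and Chen (2022) give $V_1=\int p^4/(\int p^2)^2+\eta/(1-s)$, with integrals over the limiting spectrum of $Q_S$. For BaMAML, $W_S$ tends as $\lambda\downarrow0$ to a projection of normalized rank $1-s$.

**Table 2.** Constants with one split and with many splits.

| Method | $V_1$ | $V_\infty$ |
|---|---|---|
| iMAML, $\lambda\downarrow0$ | $2/(1-s)$ | $2/((1-s)(1+s)^3)$ |
| BaMAML, $\lambda\downarrow0$ | $1/(1-s)$ | $1/(1-s^2)$ |
| One-step MAML, $\alpha_1=s=1/2$ | $31/9$ | $4/3$ |

With one split, iMAML has twice the error of BaMAML. With many splits the ratio is $2/(1+s)^2$, which tends to one half as $s\to1$. At $s=0.8$, six splits suffice for the reversal. Four splits take one-step MAML below its one-split optimum $1+\eta=2$.

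## 5 CONCLUSIONS

Once splits are redrawn, the statistical advantage of BaMAML is confined to small split ratios. Joint scoring improves on every pointwise method below $s_\times$, and MAML can approach the Cramér–Rao bound from $s_\star$ onward.

Our results concern isotropic Gaussian features and losses that are quadratic in the initialization. The step sizes in Theorem 2 are chosen to learn the initialization and need not be good for test-time adaptation. General covariances and nonlinear base learners remain open.

# Supplementary Material

Section A proves the supporting lemmas and the two propositions. Section B proves the theorems.

## A Formulations and closed-form solutions

### A.1 Notation and standard results

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. The $U_j$ are its orthonormal polynomials, and $xU_j=U_{j+1}+U_{j-1}$ with $U_{-1}=0$. Let $J$ be the corresponding Jacobi matrix, in the basis $e_0,e_1,\dots$ of $\ell^2$. For $0<\beta<1$,
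$$\frac1{x+\beta+1/\beta}=\beta\sum_{j\ge0}(-\beta)^jU_j(x)\qquad\text{on }[-2,2].\tag{6}$$
For $u\in\ell^2$ with $u_0=1$, the recurrence gives
$$R^2\sqrt\eta\int(x+\rho+1/\rho)\Big(\sum_ju_jU_j\Big)^2d\,\mathrm{sc}=V_\star\Phi(u).\tag{7}$$

For $\zeta>0$, put $Y_j^\zeta=U_j+\zeta U_{j-1}$. These polynomials have Jacobi matrix $J_\zeta=J-\zeta e_0e_0^\top$. They are orthonormal for the standardized Marchenko–Pastur law
$$\mu_\zeta=\frac{\mathrm{sc}(dx)}{1+\zeta x+\zeta^2}+(1-\zeta^{-2})_+\,\delta_{-\zeta-1/\zeta}.$$

Set $\kappa=\eta/s$. For $|A|/N\to s$, write
$$\tilde Q=\frac{Q-1-\eta}{\sqrt\eta},\qquad \tilde K=\frac{K-1-\eta}{\sqrt\eta},\qquad \tilde Q_A=\frac{Q_A-1-\kappa}{\sqrt\kappa}.$$
The limiting spectral laws of $\tilde Q$ and $\tilde Q_A$ are $\mu_{\sqrt\eta}$ and $\mu_{\sqrt\kappa}$. By (3), $Q+\lambda_\star=\sqrt\eta(\tilde Q+\rho+1/\rho)$.

For $\lambda>0$, equation (3) reads
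$$s=\sqrt\eta\,\beta+\frac{\lambda\beta}{\sqrt\eta-\beta}.\tag{8}$$
The right side is increasing and strictly convex on $[0,\sqrt\eta)$, and vanishes at zero. The two roots of (3) have product $s$. Hence
$$0<sa<b<a<\bar a:=\min\{\sqrt\eta,1/\sqrt\eta\},\qquad b^2<s.\tag{9}$$
As $\lambda$ increases through $(0,\infty)$, $a$ decreases through $(0,\bar a)$.

Let $\lambda_N=d\sigma^2/(NR^2)$, so that $\operatorname{Cov}(y\mid X)=(R^2N/d)(K+\lambda_N)$. For symmetric $M,M'$ that do not depend on the labels, the vectors $\psi_M=X^\top M(y-X\theta^*)/N$ satisfy
$$\mathbb E\langle\psi_M,\psi_{M'}\rangle=\frac{R^2}d\,\mathbb E\operatorname{tr}[MKM'(K+\lambda_N)].\tag{10}$$

We use four standard facts.

**(F1)** A real Wishart matrix is asymptotically free, in expected normalized trace, from an independent Wishart matrix. It is also asymptotically free from an independent family of projections with convergent joint moments (Collins and Śniady, 2006).

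**(F2)** The norms $\|Q\|$ and $\|Q_A\|$ have bounded moments of every order. Fix $\delta>0$ and $j$. With probability at least $1-e^{-cN}$ for some $c>0$ and large $N$, the nonzero eigenvalues of $Q_A$ lie within $\delta$ of $[(1-\sqrt\kappa)^2,(1+\sqrt\kappa)^2]$, and its first $j$ spectral moments lie within $\delta$ of their limits (Davidson and Szarek, 2001; Guionnet and Zeitouni, 2000). The same holds for $Q$ with $\eta$ in place of $\kappa$.

**(F3)** If a compactly supported measure has essential support $[-2,2]$ and an almost everywhere positive density there, its Jacobi coefficients converge to those of $J$ (Denisov, 2004). Consequently, the measure weighted by the square of its $k$-th orthonormal polynomial converges in moments to the arcsine law on $[-2,2]$.

**(F4)** For i.i.d. symmetric $d\times d$ matrices, $\mathbb E\|T^{-1}\sum_\tau W_\tau-\mathbb EW\|^2\le C\log(2d)\,\mathbb E\|W\|^2/T$. This follows from symmetrization and the matrix Khintchine inequality (Tropp, 2016).

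### A.2 Supporting lemmas

**Lemma 1 (Averaging over splits).** *For the three methods, the limits $V_B$ exist, $V_B=V_\infty+(V_1-V_\infty)/B$, and $V_\infty=V_\star\Phi(u)$, where*
$$u_j=\lim\frac{\mathbb E\operatorname{tr}[W_SU_j(\tilde Q)]}{\mathbb E\operatorname{tr}W_S}.$$

**Proof.** Let $S,S'$ be independent splits, with projections $P,P'$ and matrices $M,M'$. Then
$$\mathbb E\|\psi\|^2=\tfrac1B\,\mathbb E\|\psi_M\|^2+\big(1-\tfrac1B\big)\,\mathbb E\langle\psi_M,\psi_{M'}\rangle.$$
The matrix $M$ is a polynomial, with convergent coefficients, in $P$, $K$, $(K+\lambda)^{-1}$ and $(PKP+\lambda)^{-1}$. By (F2), the resolvents can be approximated by polynomials on a fixed interval, with negligible error outside it. By (F1), all the traces in (10) therefore converge.

We keep the same letters for the limiting operators and denote their trace by $\varphi$. Here $K$ is free from $\{P,P'\}$, and $\varphi((P-s)(P'-s))=0$.

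The algebra generated by $K$ and $P$ is spanned by $1$ and the alternating products of $P-s$ and centered polynomials in $K$. By freeness, two alternating centered products are orthogonal unless they have the same pattern. In that case their inner product is the product of the inner products of corresponding factors (Nica and Speicher, 2006, Lecture 5). So every product containing $P-s$ is orthogonal to the algebra generated by $K$ and $P'$.

Let $E_K$ be the conditional expectation onto functions of $K$. It follows that $\varphi(ZZ')=\varphi(E_K[Z]E_K[Z'])$ whenever $Z$ is generated by $K,P$ and $Z'$ by $K,P'$. This identity extends to norm limits.

Write $E_K[M]=E_K[M']=g(\tilde K)$, and take $Z=MK$ and $Z'=M'(K+\lambda_\star)$. Since $\varphi(Kf(\tilde K))=\eta\int f\,d\,\mathrm{sc}$,
$$\mathbb E\langle\psi_M,\psi_{M'}\rangle\to R^2\sqrt\eta\int(x+\rho+1/\rho)g^2\,d\,\mathrm{sc},\qquad \tfrac1d\mathbb E\operatorname{tr}[W_SU_j(\tilde Q)]\to\int gU_j\,d\,\mathrm{sc}.$$
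The limit of $w$ is positive, as computed in Section A.3. Dividing by $w^2$ and applying (7) finishes the proof. $\square$

**Lemma 2 (Spectrum of a subsample).** *Let $|A|=n$ with $n/N\to s$. Let $H\succeq0$ be a $d\times d$ function of $X_A$ that vanishes on $\ker X_A$, with $\mathbb E\operatorname{tr}H=d$ and $\mathbb E\operatorname{tr}H^2\le e^{o(N)}$. Define probability measures $\nu_N$ by*
$$\int f\,d\nu_N=\tfrac1d\,\mathbb E\operatorname{tr}[Hf(\tilde Q_A)].$$
*Every subsequence has a further subsequence along which $\nu_N$ converges in moments to a probability measure $\nu$ on $[-2,2]$ and*
$$\tfrac1d\,\mathbb E\operatorname{tr}[HU_j(\tilde Q)]\to s^{j/2}\int U_j\,d\nu\qquad\text{for all }j.$$

**Proof.** *Step 1: the conditional expectation is a polynomial.* Write $Q=G+Z^\top Z/N$, where $G=X_A^\top X_A/N$ and $Z$ is an independent Gaussian matrix. Apply Wick's formula to a product containing $m$ factors $Z^\top Z/N$. Each pairing contributes $N^{-m}$, times a power of $G$, times at most $m$ closed loops. Each loop equals $N-n$ or the trace of a power of $G$. Hence
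$$\mathbb E[U_j(\tilde Q)\mid X_A]=F_{j,N}(\tilde Q_A),$$
where $F_{j,N}$ has degree at most $j$. Its coefficients are fixed polynomials in $1/N$, $n/N$, $d/N$ and the first $j$ spectral moments of $Q_A$. Replacing these quantities by their limits defines a deterministic polynomial $F_j$.

*Step 2: $F_j=s^{j/2}U_j$.* This is the free martingale property, and we include a short verification. On the full Fock space over orthonormal vectors $f_1,f_2$, let $l_1,l_2$ be the creation operators and $\Omega$ the vacuum. The operators
$$G_1=(\sqrt s+\sqrt\eta\,l_1)(\sqrt s+\sqrt\eta\,l_1)^*,\qquad G_2=(\sqrt{1-s}+\sqrt\eta\,l_2)(\sqrt{1-s}+\sqrt\eta\,l_2)^*$$
are free in the vacuum state and have the limiting laws of $G$ and $Z^\top Z/N$. By (F1), they model the joint limit.

Put $f=\sqrt s\,f_1+\sqrt{1-s}\,f_2$. The operator $l_1l_1^*+l_2l_2^*$ is the projection onto $\Omega^\perp$. Therefore $(G_1+G_2-1-\eta)/\sqrt\eta$ acts as $J_{\sqrt\eta}$ on the vectors $f^{\otimes j}$. Likewise, $(G_1/s-1-\kappa)/\sqrt\kappa$ acts as $J_{\sqrt\kappa}$ on the vectors $f_1^{\otimes j}$. Thus
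$$\tfrac1d\,\mathbb E\operatorname{tr}\big[Y_j^{\sqrt\eta}(\tilde Q)\,Y_i^{\sqrt\kappa}(\tilde Q_A)\big]\to\langle f^{\otimes j},f_1^{\otimes i}\rangle=s^{j/2}\mathbf 1\{i=j\}.$$
This says that $F_j+\sqrt\eta F_{j-1}=s^{j/2}(U_j+\sqrt\kappa\,U_{j-1})$. The claim follows by induction from $F_0=1$.

*Step 3: atypical spectra contribute nothing.* Let $\mathcal G$ be the event in (F2). For each fixed $m$, Hölder's inequality gives
$$\mathbb E\big[\tfrac1d\operatorname{tr}H\,(1+\|Q_A\|)^m\mathbf 1_{\mathcal G^c}\big]\le e^{o(N)}\,\mathbb P(\mathcal G^c)^{1/4}\to0.$$
Since $H$ vanishes on $\ker Q_A$, the part of $\nu_N$ coming from $\mathcal G$ is supported within $O(\delta)$ of $[-2,2]$. As $\delta$ is arbitrary, this gives the subsequential limit $\nu$.

On $\mathcal G$, we also have $\|F_{j,N}(\tilde Q_A)-F_j(\tilde Q_A)\|\le C_j\delta+o(1)$. Because $H\succeq0$ and $\mathbb E\operatorname{tr}H=d$, replacing $F_{j,N}$ by $F_j$ changes $d^{-1}\mathbb E\operatorname{tr}[HF_{j,N}(\tilde Q_A)]$ by at most $C_j\delta+o(1)$. Let $\delta\downarrow0$. $\square$

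**Lemma 3 (MAML and iMAML).** *Let $p$ be as in Table 1, and put*
$$c=p(1+\kappa+\sqrt\kappa J_{\sqrt\kappa})e_0,\qquad q=\sum_lc_lU_l.$$
*Then $u_j=s^{j/2}\int U_j\,d\nu$, where $\nu=q^2\,\mathrm{sc}/\|c\|^2$ is the spectral measure of $J$ at $c/\|c\|$.*

**Proof.** The matrix $W_S$ is the average over $i\notin S$ of $p(Q_S)\mathbf x_i\mathbf x_i^\top p(Q_S)$, where $\mathbf x_i$ is the $i$-th feature vector. After normalization, Lemma 2 applies to each term with $A=S\cup\{i\}$. It remains to identify $\nu$.

Let $v=\mathbf x_i/\sqrt d$. For a polynomial $f$, we need the limit of $\mathbb E[v^\top p(Q_S)f(\tilde Q_A)p(Q_S)v]$. Up to coefficients tending to zero, $\tilde Q_A=\tilde Q_S+\sqrt\kappa\,vv^\top$. Expanding $f$ gives a polynomial in quadratic forms $v^\top h(\tilde Q_S)v$.

Since $v$ is Gaussian and independent of $Q_S$, each such form converges in every $L^m$ to $\int h\,d\mu_{\sqrt\kappa}=\langle e_0,h(J_{\sqrt\kappa})e_0\rangle$. The required limit is therefore
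$$\langle c,f(J_{\sqrt\kappa}+\sqrt\kappa\,e_0e_0^\top)c\rangle=\langle c,f(J)c\rangle.\qquad\square$$

### A.3 Proof of Proposition 2

Equation (4) is Lemma 1, so it remains to verify Table 1.

**MAML.** The polynomial $q$ in Lemma 3 has degree $k$, so $u$ has degree $2k$. Here and for iMAML, $w\to\|c\|^2>0$.

**iMAML.** Let $\beta=b/\sqrt s$. By (3), $\beta+1/\beta=(1+\kappa+\lambda/s)/\sqrt\kappa$. The operator $J_{\sqrt\kappa}+\beta+1/\beta$ maps $((-\beta)^l)_l$ to $(1/\beta-\sqrt\kappa)e_0\ne0$. Hence $c_l\propto(-\beta)^l$, and (6) gives $q\propto(x+\beta+1/\beta)^{-1}$.

Differentiating (6) in $\beta$ shows that $\int U_j\,d\nu=(j+1)(-\beta)^j$. Thus $u_j=(j+1)(-b)^j$.

**BaMAML.** By (6),
$$\tfrac1d\,\mathbb E\operatorname{tr}[Q(Q+\lambda)^{-1}U_j(\tilde Q)]\to a(-a)^j/\sqrt\eta.$$
Lemma 2 with $A=S$, together with (6), gives
$$\tfrac1d\,\mathbb E\operatorname{tr}[Q_S(Q_S+\gamma)^{-1}U_j(\tilde Q)]\to s^{j/2}\beta(-\beta)^j/\sqrt\kappa=b(-b)^j/\sqrt\eta.$$
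Hence $w\to(a-b)/\sqrt\eta>0$, and
$$u(z)=\frac1{a-b}\Big(\frac a{1+az}-\frac b{1+bz}\Big)=\frac1{(1+az)(1+bz)}.\qquad\square$$

For this last series, let $h=(a+b)/(1+ab)$. Summing geometric series gives $\sum u_j^2=[(1-a^2b^2)(1-h^2)]^{-1}$ and $\sum u_ju_{j+1}=-h\sum u_j^2$. Therefore
$$\Phi(a,b):=\Phi(u)=\frac1{1-a^2b^2}\Big(1+\frac{(h-\rho)^2}{1-h^2}\Big).\tag{11}$$
The value for iMAML is $\Phi(b,b)$.

### A.4 Proof of Proposition 1

The first claim is part of Lemma 1. Rotating the rows of $X$ leaves $K$ unchanged. Hence $\mathbb EW=wI$, and $\operatorname{Cov}(\psi)$ is a multiple of $I$. Expanding (1) around $\theta^*$ now gives the risk formula.

The normal equations give
$$\hat\theta_0-\theta^*=\Big(\frac1T\sum_\tau W_\tau\Big)^{-1}\frac1T\sum_\tau\psi_\tau.$$
By (F2) and (F4), $\|T^{-1}\sum_\tau W_\tau-wI\|\to0$ in probability. Since $\mathbb E\|\psi\|^4=O(1)$, we have $T^{-1}\sum_\tau\|\psi_\tau\|^2-\mathbb E\|\psi\|^2\to0$ in probability. Finally, $T^{-1}\sum_{\tau\ne\tau'}\langle\psi_\tau,\psi_{\tau'}\rangle$ has mean zero and variance at most
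$$2\operatorname{tr}(\operatorname{Cov}(\psi)^2)=2(\mathbb E\|\psi\|^2)^2/d\to0.$$
Thus $T\|\hat\theta_0-\theta^*\|^2\to V_B$ in probability. $\square$

## B Statistical error analysis

### B.1 Proof of Theorem 1

**(a)** List the indices in $S$ first, and let $D=[-K_{S^cS}(K_{SS}+\lambda)^{-1},\ I]$. This matrix maps $y-X\theta_0$ to the validation residuals of the ridge fit. Up to scale, $M^{\rm im}=D^\top D$. Block inversion in (2) gives $M^{\rm ba}=D^\top(D(K+\lambda)D^\top)^{-1}D$.

Hence $M^{\rm ba}(K+\lambda)M=M$ for both $M=M^{\rm im}$ and $M=M^{\rm ba}$. Since $\lambda_N\to\lambda$, equation (10) yields
$$\mathbb E\langle\psi^{\rm im},\psi^{\rm ba}\rangle=R^2w^{\rm im}+o(1),\qquad \mathbb E\|\psi^{\rm ba}\|^2=R^2w^{\rm ba}+o(1).$$
By Cauchy–Schwarz, $V_1^{\rm im}\ge\lim R^2/w^{\rm ba}=V_1^{\rm ba}$.

**(b)** Here $a=\rho<1$. By (11),
$$\Phi(\rho,b)=\frac1{1-b^2},\qquad \Phi(b,b)=\frac{(1+b^2)(1+\rho^2)-4b\rho}{(1-b^2)^3}.$$
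With $\chi(b)=b(3-b^2)/(1+b^2)$, the difference factors as
$$\Phi(b,b)-\Phi(\rho,b)=\frac{(1+b^2)(\rho-b)(\rho-\chi(b))}{(1-b^2)^3}.$$
Since $b<\rho$, its sign is that of $\rho-\chi(b)$.

Let $b_0=\sqrt2-1$. We have
$$\chi(b)-1=\frac{(1-b)(b^2+2b-1)}{1+b^2},\qquad \chi'(b)=\frac{3-6b^2-b^4}{(1+b^2)^2}.$$
So $\chi$ increases from $0$ to $1$ on $[0,b_0]$ and exceeds $1$ on $(b_0,1)$. The sign therefore changes exactly once, from positive to negative, at the point $b_1\in(0,b_0)$ with $\chi(b_1)=\rho$. This point satisfies
$$\frac{b_1}\rho=\frac{1+b_1^2}{3-b_1^2}<\frac{1+b_0^2}{3-b_0^2}=b_0.$$

As $s$ increases from $0$ to $1$, $b$ increases from $0$ to $\rho$. By (8), it reaches $b_1$ at
$$s_1=\sqrt\eta\,b_1+\frac{\lambda_\star b_1}{\sqrt\eta-b_1},$$
and (9) gives $s_1<b_1/\rho<b_0$. For $\eta=1$ and $\sigma\downarrow0$, we have $\rho\to1$, $b_1\to b_0$ and $s_1\to b_0$. $\square$

### B.2 Proof of Theorem 2

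If $u_j=s^{j/2}\int U_j\,d\nu$, then $\Phi(u)-1$ is the objective in (5).

**Lower bound.** Normalize $w=1$. We may assume that the lower limit is finite, and pass to a subsequence that attains it. By (10), $\mathbb E\operatorname{tr}W^2\le dV_{N,B}/R^2$.

The matrix $W$ is an average of $BN_2$ identically distributed positive semidefinite matrices $H=X^\top M_{S,i}X/N$. The trace of a product of two such matrices is nonnegative, so
$$\mathbb E\operatorname{tr}H^2\le(BN_2)^2\,\mathbb E\operatorname{tr}W^2\le e^{o(N)}.$$
Lemma 2 therefore applies. Along a further subsequence, there is a probability measure $\nu$ on $[-2,2]$ with
$$\tfrac1d\,\mathbb E\operatorname{tr}[WU_j(\tilde Q)]\to u_j=s^{j/2}\int U_j\,d\nu.$$

Put $g=\sum_ju_jU_j\in L^2(\mathrm{sc})$. For a polynomial $f$, let $\psi'=\psi_{f(\tilde K)}$. By (10),
$$\mathbb E\langle\psi,\psi'\rangle=\frac{R^2}d\,\mathbb E\operatorname{tr}[Wf(\tilde Q)(Q+\lambda_N)].$$
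Consequently,
$$V_{N,B}\ge2\,\mathbb E\langle\psi,\psi'\rangle-\mathbb E\|\psi'\|^2\to R^2\sqrt\eta\int(x+\rho+1/\rho)(2gf-f^2)\,d\,\mathrm{sc}.$$
Let $f\to g$ in $L^2(\mathrm{sc})$. By (7), the right side tends to $V_\star\Phi(u)\ge V_\star(1+\Delta(s))$.

**Upper bound.** Let $\mathrm{arc}$ be the arcsine law on $[-2,2]$. Let $f$ be a polynomial that is positive on $\mathbb R$, with $\int f\,d\,\mathrm{arc}=1$. The measures $f\cdot\mathrm{arc}$ are weakly dense among probability measures on $[-2,2]$. It suffices to approximate each of them by the measure $\nu$ of Lemma 3.

Write $\mu=\mu_{\sqrt\kappa}$, and let $\pi_k$ be the $k$-th orthonormal polynomial of $\mu/f$. Its zeros $x_1,\dots,x_k$ lie in the interior of the convex hull of the support of $\mu$. Therefore the step sizes
$$\alpha_l=(1+\kappa+\sqrt\kappa\,x_l)^{-1}$$
are positive. For these step sizes, the vector in Lemma 3 is, up to scale, $c=\pi_k(J_{\sqrt\kappa})e_0$. Its coordinates satisfy
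$$c_l=\int\pi_k\cdot\big(fY_l^{\sqrt\kappa}\big)\,\frac{d\mu}f=0\qquad\text{for }l<k-\deg f.$$
The matrices $J$ and $J_{\sqrt\kappa}$ are tridiagonal and differ only in their first entry. So for fixed $i$ and large $k$,
$$\langle c,J^ic\rangle=\langle c,J_{\sqrt\kappa}^ic\rangle=\int x^if\,\pi_k^2\,\frac{d\mu}f.$$
By (F3), this tends to $\int x^if\,d\,\mathrm{arc}$. Hence $\nu\to f\cdot\mathrm{arc}$ weakly as $k\to\infty$.

By weak continuity of (5), $V_\infty$ can be made arbitrarily close to $V_\star(1+\Delta(s))$. Finally, $V_B\to V_\infty$ as $B\to\infty$. $\square$

### B.3 Proof of Theorem 3

Put $\zeta=\rho/\sqrt s$. Then $\Delta(s)=0$ exactly when some $\nu$ on $[-2,2]$ satisfies $\int Y_j^\zeta\,d\nu=0$ for all $j\ge1$. If $\zeta\le1$, take $\nu=\mu_\zeta$. If $\zeta>1$, the conditions force $\int U_j\,d\nu=(-\zeta)^j$, which contradicts $|U_j|\le j+1$.

For the rate, let $s_\star<1$. Write $\zeta=1+\delta$ with $0<\delta\le1$, and set $m=\lfloor1/\delta\rfloor$. For a finitely supported vector $v$, let $\bar v_l=(-1)^lv_l$. Then
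$$\langle\bar v,(2+J_\zeta)\bar v\rangle=\sum_{l\ge0}(v_l-v_{l+1})^2-\delta v_0^2.\tag{12}$$

**Upper bound.** If $v_l=0$ for $l\ge m$, Cauchy–Schwarz shows that (12) is at least $(1/m-\delta)v_0^2\ge0$. Also $J_\zeta\preceq2$. So the leading $m\times m$ block of $J_\zeta$ has spectrum in $[-2,2]$.

Its spectral measure at $e_0$ is the $m$-point Gauss quadrature of $\mu_\zeta$, which integrates $Y_1^\zeta,\dots,Y_{2m-1}^\zeta$ to zero. Since $|Y_j^\zeta|\le3(j+1)$ on $[-2,2]$,
$$\Delta(s)\le9\sum_{j\ge2m}(j+1)^2s^j\le C\,m^2s^{2m},$$
where $C$ depends only on $s_\star$.

**Lower bound.** Let $L=m+2$, and expand
$$F(x)=(2+x)\Big(\sum_{l<L}(-1)^l(L-l)Y_l^\zeta(x)\Big)^2=\sum_{j<2L}F_jY_j^\zeta(x).$$
Since $\delta(m+1)>1$, equation (12) gives $F_0=L-\delta L^2\le-\delta L\le-1$.

At the atom of $\mu_\zeta$ we have $Y_l^\zeta=(-1/\zeta)^l$. Hence $|F|\le36L^6$ on the support of $\mu_\zeta$, and $\sum_jF_j^2\le(36L^6)^2$. Let $\nu$ attain (5). Because $F\ge0$ on $[-2,2]$,
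$$1\le\sum_{j=1}^{2L-1}F_j\int Y_j^\zeta\,d\nu\le36L^6s^{-L}\sqrt{\Delta(s)}.$$

Together, the bounds give $\log\Delta(s)=2m\log s+O(\log(m+1))$. The claim follows because $m\sim2s_\star/(s_\star-s)$. $\square$

### B.4 Proof of Theorem 4

Write $\Psi(s)=\inf_{\lambda>0}\Phi(a,b)$.

*Step 1: $1<\Psi(s)\le1/(1-s)$.* Suppose that (11) tends to $1$ along a sequence of penalties. Then $ab\to0$ and $h\to\rho$. But $b>sa$, so $ab\to0$ forces $h\to0$, a contradiction.

For the upper bound, let $\lambda\downarrow\lambda_\star$, so that $a\uparrow\rho$. The coefficients of $(1+\rho z)/(1+az)-1$ have squared norm $(\rho-a)^2/(1-a^2)\to0$. Since $b^2<s$, it follows that $\Phi(a,b)-1/(1-b^2)\to0$, and so $\Psi(s)\le1/(1-s)$.

*Step 2: $\Psi$ is nondecreasing.* Every pair with $0<b<a<\bar a$ arises from a unique $(s,\lambda)$. Indeed, $\lambda=(\sqrt\eta-a)(1-\sqrt\eta a)/a$, and $s$ is given by (8) with $\beta=b$. Starting from any such pair, move it in two stages.

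1. If $h>\rho$, shrink $a$ and $b$ by a common factor until $h=\rho$. Both $ab$ and $h$ decrease, so (11) decreases.
2. Keep $h\le\rho$ fixed and send $b$ to zero. Then $a=(h-b)/(1-hb)$ increases and stays below $h\le\bar a$. The identity $(a-b)^2=h^2(1+ab)^2-4ab$ shows that $ab$ decreases, so (11) decreases again.

Along this path $s$ varies continuously and tends to zero. Every smaller split ratio is thus reached with a smaller value of (11).

*Step 3: $\Delta$ is strictly decreasing on $(0,s_\star)$.* Let $s<s'<s_\star$, let $\nu$ be optimal at $s$, and put $t=\sqrt{s/s'}$. The kernel
$$\sum_jt^jU_j(2\cos\vartheta)U_j(2\cos\vartheta')=\frac{1-t^2}{|1-te^{i(\vartheta+\vartheta')}|^2\,|1-te^{i(\vartheta-\vartheta')}|^2}$$
is bounded below by a positive constant. Integrating one variable against $\nu$ gives the density, with respect to $\mathrm{sc}$, of a probability measure $\nu'$ with $\int U_j\,d\nu'=t^j\int U_j\,d\nu$. At $s'$, this measure gives the same sequence $u$ as $\nu$ does at $s$. Hence $\Delta(s')\le\Delta(s)$.

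For $j\ge1$, adding a small multiple of $U_j\cdot\mathrm{sc}$ of either sign keeps $\nu'$ a probability measure and changes only $u_j$. If $\Delta(s')=\Delta(s)$, all partial derivatives of $\Phi$ therefore vanish at $u$. With $r_j=u_j+\rho u_{j-1}$, this means $r_j+\rho r_{j+1}=0$ for all $j\ge1$. Since $\rho\le1$ and $r\in\ell^2$, all these $r_j$ vanish. This contradicts $\Delta(s)>0$.

*Step 4: the crossing.* The first term of (5) and the choice $\nu=\mu_1$ give
$$(\rho-2\sqrt s)_+^2\le\Delta(s)\le\frac{(\rho-\sqrt s)^2}{1-s}.$$
Thus $\Delta(s)\to\rho^2$ as $s\downarrow0$, and $\Delta(s)\to0$ as $s\uparrow s_\star$, also when $s_\star=1$.

By Steps 1–3, $\Psi-1-\Delta$ is strictly increasing on $(0,s_\star)$, negative near $0$ and positive near $s_\star$. It is also positive on $[s_\star,1)$, where $\Delta=0$. Its unique change of sign defines $s_\times$. $\square$

### B.5 Proof of Theorem 5

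For $k$-step MAML, $(1+\rho z)u(z)=1+\sum_{j=1}^{2k+1}r_jz^j$ is a polynomial that vanishes at $z=-1/\rho$. By Cauchy–Schwarz,
$$\Phi(u)-1=\sum_{j=1}^{2k+1}r_j^2\ge\Big(\sum_{j=1}^{2k+1}\rho^{-2j}\Big)^{-1}.$$

For $k=1$ with step size $\alpha$, Lemma 3 gives $q=(1-\alpha)-\alpha\sqrt\kappa\,U_1$. Since $U_1^2=U_2+1$,
$$u(z)\propto\Big(z-\frac{1-\alpha}{\alpha\sqrt\eta}\Big)^2+\frac1s.$$
Let $\omega=\rho+1/\rho=(1+\eta+\lambda_\star)/\sqrt\eta\ge2$. The stated parameters satisfy $s\in(0,1/2]$ and give $u(z)=(z^2-\omega z+\omega^2-1)/(\omega^2-1)$. Then
$$(1+\rho z)u(z)=1+\frac{\rho^3z-\rho^2z^2+\rho z^3}{\rho^2+1+\rho^{-2}},$$
so $\Phi(u)-1=(\rho^{-2}+\rho^{-4}+\rho^{-6})^{-1}$, which matches the bound.

For $\sigma=0$, substituting $\rho^2=\min\{\eta,1/\eta\}$ and $V_\star=R^2\max\{1,\eta\}$ gives the last claim. $\square$
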